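# On the Balance of Simulations in Monte Carlo Maximum Likelihood for Unnormalized Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a latent variable model has an unknown normalizing constant, Monte Carlo Maximum Likelihood (MCML) maximizes a ratio of two importance sampling averages. They use $s_n$ simulations of the latent variables and $r_n$ simulations of the complete data, all drawn at one parameter value $\varphi$. For a known constant, Cappé, Douc, Moulines and Robert proved consistency when $s_n$ is large enough or $\varphi$ is accurate enough. We show that neither guarantee survives when the constant is simulated: the two sample sizes must also be in the right balance. Our results concern curved exponential families, exact independent simulation and global maximization.

For fixed $\varphi$, consider an identifiable, possibly dependent, model with a compact parameter set and a differentiable limiting log-normalizer. MCML is consistent if $s_n$ exceeds the usual Kullback–Leibler threshold and $r_n/s_n$ exceeds the likelihood ratio of the true parameter to $\varphi$, both by exponential factors. A Gaussian random effects model, on a wide enough parameter interval, shows that the exponent in the second condition cannot be improved. In the same model on a half-line, MCML with $r_n=s_n\to\infty$ is inconsistent at every rate of growth, even when $\varphi$ is the true parameter. For regular i.i.d. models with a $\sqrt n$-consistent $\varphi$ and diverging subexponential sample sizes, the transition from inconsistency to efficiency occurs at $r_n=s_n^{\lambda}$, where $\lambda$ is a global version of the fraction of missing information.

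**Keywords**

Fraction of Missing Information, Importance Sampling, Inconsistency, Monte Carlo Maximum Likelihood, Unknown Normalizing Constant

**Running Headline**

Balance of Simulations in Monte Carlo Maximum Likelihood

## 1 Introduction

Monte Carlo Maximum Likelihood (MCML; Geyer and Thompson, 1992) replaces an intractable likelihood by an importance sampling approximation built at a single parameter value $\varphi$. The intractability may come from latent variables, from an unknown normalizing constant, or from both, as in partially observed networks (Handcock and Gile, 2010). In the last case the standard method, due to Gelfand and Carlin (1993) and Geyer (1994), uses two samples. The latent variables are simulated $s_n$ times given the $n$ observations, and the complete data are simulated $r_n$ times. The likelihood ratio is estimated by the quotient of the two average weights.

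Cappé, Douc, Moulines and Robert (2002), CDMR hereafter, studied MCML as $n$ grows, assuming that the normalizing constant is known. They obtained two guarantees under regularity conditions. For fixed $\varphi$, the estimator is consistent and efficient if $s_n=e^{n\gamma}$, with $\gamma$ above a variance exponent $\delta(\varphi,\theta_*)$ that involves only $\varphi$ and the true parameter $\theta_*$ (their Theorems 4 and 5). If $\varphi$ is a consistent estimate, independent of the data, then every sequence $s_n$ gives consistency (their Theorem 7). They present the known constant as a simplifying assumption. We show that both guarantees depend on it, and we find conditions that replace them.

Later joint asymptotic results avoid the exponential cost by approximating the contribution of each independent observation separately. See Sung and Geyer (2007) and Chérief-Abdellatif *et al.* (2025) for latent variables, and Miasojedow *et al.* (2016) for normalizing constants. For a single importance sampling average, Chatterjee and Diaconis (2018) showed that the required sample size is typically the exponential of a Kullback–Leibler divergence. These results do not describe the maximizer of a quotient, which depends on how the two averages fail far from $\theta_*$. The closest work on that question is by Krivitsky, Kuvelkar and Hunter (2023). They observe that, in a full exponential family, the simulated likelihood is unbounded when a conditional simulation leaves the convex hull of the unconditional ones. This is a deterministic condition on the samples. We know of no earlier result on how $r_n$ must grow with $s_n$ and $n$.

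Section 2 describes the method, and Section 3 introduces a one-parameter random effects model. Section 4 treats fixed $\varphi$. It gives a sufficient condition on $r_n/s_n$, valid also for dependent data, and shows that the model of Section 3 attains it. In that model, discarding simulations can turn an inconsistent estimator into an efficient one. Section 5 treats consistent initialization. It identifies the critical power of $s_n$ that $r_n$ must exceed, and shows that equal sample sizes can fail even when $\varphi=\theta_*$.

Like CDMR, we assume exact independent simulation and define the estimator as a global maximizer. We restrict the complete model to a curved exponential family, which is the usual form of unnormalized models. Our convergence statements are in probability.

## 2 MCML with an unknown normalizing constant

### 2.1 The algorithm

Let $\mathbf Y$ denote the observations and $\mathbf Z$ the latent variables. Their joint density with respect to a product measure is
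$$f_n(\mathbf y,\mathbf z;\theta)=h_n(\mathbf y,\mathbf z)\exp\{\eta(\theta)\cdot T_n(\mathbf y,\mathbf z)-c_n(\eta(\theta))\},$$
where $c_n$ is the log-normalizer and $\eta:\Theta\to\mathbb R^m$ is continuous. The set $\Theta\subset\mathbb R^d$ is compact unless stated otherwise. We write $g_n$ for the marginal density of $\mathbf Y$ and $p_n$ for the conditional density of $\mathbf Z$. The data are drawn from $g_n(\cdot;\theta_*)$.

Given $\mathbf Y$ and $\varphi\in\Theta$, draw independently
$$\mathbf Z^k\sim p_n(\cdot|\mathbf Y;\varphi)\quad(k\le s_n),\qquad(\tilde{\mathbf Y}^j,\tilde{\mathbf Z}^j)\sim f_n(\cdot;\varphi)\quad(j\le r_n).$$
For $x\in\mathbb R^m$, put
$$A_n(x)=\log\frac1{s_n}\sum_{k=1}^{s_n}e^{x\cdot T_n(\mathbf Y,\mathbf Z^k)},\qquad B_n(x)=\log\frac1{r_n}\sum_{j=1}^{r_n}e^{x\cdot T_n(\tilde{\mathbf Y}^j,\tilde{\mathbf Z}^j)}.$$
These estimate $a_n(x)=\log E_\varphi[e^{x\cdot T_n}|\mathbf Y]$ and $b_n(x)=\log E_\varphi[e^{x\cdot T_n}]$. With $x_\theta=\eta(\theta)-\eta(\varphi)$, the exact and simulated log-likelihood ratios are
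$$L_n(\theta)=\log\frac{g_n(\mathbf Y;\theta)}{g_n(\mathbf Y;\varphi)}=a_n(x_\theta)-b_n(x_\theta),\qquad\hat L_n(\theta)=A_n(x_\theta)-B_n(x_\theta).$$
The maximum likelihood estimate $\hat\theta_n$ maximizes $L_n$, and the MCML estimate $\tilde\theta_n$ maximizes $\hat L_n$. We call MCML *efficient* if $\sqrt n(\tilde\theta_n-\hat\theta_n)\to0$ in probability. Negative results are stated through the event
$$\Omega_n(\epsilon)=\Big\{\sup_{|\theta-\theta_*|\le\epsilon}\hat L_n(\theta)<\sup_{\theta\in\Theta}\hat L_n(\theta)\Big\},$$
on which no maximizer lies within distance $\epsilon$ of $\theta_*$.

### 2.2 Assumptions

For fixed $\varphi$ we use two assumptions, neither of which requires independent observations.

**(H1)** On an open convex set $\mathcal H\supset\eta(\Theta)$, the functions $c_n/n$ are finite and converge pointwise to a finite differentiable function.

**(H2)** $L_n/n$ converges in probability, uniformly on $\Theta$, to a nonrandom continuous function $L$ whose unique maximizer is $\theta_*$.

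Let $\mathcal X=\mathcal H-\eta(\varphi)$ and $x_*=x_{\theta_*}$. On $\mathcal X$, set
$$b=\lim b_n/n,\qquad K(u)=u\cdot\nabla b(u)-b(u).$$
Since $b$ is convex and differentiable with $b(0)=0$, the function $K$ is continuous and nonnegative. Define
$$K_f=K(x_*),\qquad K_g=L(\theta_*),\qquad K_p=K_f-K_g.$$
For i.i.d. data, these are the Kullback–Leibler divergences of $\theta_*$ relative to $\varphi$ in the complete, observed and conditional models.

Statements about efficiency use a stronger assumption.

**(H3)** The pairs $(Y_i,Z_i)$ are i.i.d., with $T_n=\sum_iT(Y_i,Z_i)$ and $c_n=nc$. Moreover:

- $c$ is finite on an open convex set containing $\eta(\Theta)$, and the observed model is identifiable;
- $\theta_*$ is interior to $\Theta$, and $\eta$ is $C^2$ near $\theta_*$, with Jacobian $J$ at $\theta_*$;
- under $\theta_*$, the matrices $\Sigma_f=\mathrm{Var}(T)$ and $I_g=J^T\Sigma_gJ$ are positive definite, where $\Sigma_g=\mathrm{Var}(E[T|Y])$.

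We also write $\Sigma_p=E\,\mathrm{Var}(T|Y)=\Sigma_f-\Sigma_g$. Assumption (H3) implies (H1), (H2) and the usual asymptotic normality of $\hat\theta_n$ (see Appendix A.1).

## 3 A simple illustration

Consider the random effects model
$$Y_i=\theta Z_i+E_i,\qquad Z_i,E_i\ \text{independent }N(0,1),\tag{1}$$
with $\Theta=[\theta_-,\theta_+]$ and $0<\theta_-<\theta_*<\theta_+$. It satisfies (H3), with
$$T(y,z)=(yz,-z^2/2),\qquad\eta(\theta)=(\theta,\theta^2),\qquad c(\eta)=-\tfrac12\log(1+\eta_2-\eta_1^2).$$
In negative results we also allow $\theta_+=\infty$, meaning $\Theta=[\theta_-,\infty)$. This model is of course tractable. The algorithm cannot exploit that, since $\hat L_n$ is unchanged when the complete density is multiplied by any positive function of $\theta$.

Rescaling the latent variable does not affect the observations, a fact also used in parameter expansion (Liu, Rubin and Wu, 1998). Thus, for $\kappa\ge1$, the density
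$$f^\kappa(y,z)=\kappa f(y,\kappa z;\theta_*)$$
gives $Y$ its true distribution. Its canonical parameter is $\eta^\kappa=(\kappa\theta_*,\ \kappa^2(1+\theta_*^2)-1)$.

For $\kappa>1$, this density lies outside model (1), but on one of its chords. Indeed, let $\varphi\le\theta_*$ and $u_\kappa=\eta^\kappa-\eta(\varphi)$. Then
$$u_\kappa=\beta_\kappa x_{\theta_\kappa},\qquad\theta_\kappa=\kappa\theta_*+\frac{\kappa^2-1}{\kappa\theta_*-\varphi},\qquad\beta_\kappa=\frac{\kappa\theta_*-\varphi}{\theta_\kappa-\varphi}\in(0,1).\tag{2}$$
The divergence of $f^\kappa$ relative to $f(\cdot;\varphi)$ is
$$K(u_\kappa)=\log\kappa+\tfrac12(\kappa^{-2}-1)+\tfrac12(\theta_*-\varphi/\kappa)^2.\tag{3}$$

As $\kappa$ runs over $(1,\infty)$, $K(u_\kappa)$ increases continuously from $K_f$ to infinity. The point $\theta_\kappa$ also increases to infinity. It starts from $\theta_*$ if $\varphi<\theta_*$, and from $\theta_*+2/\theta_*$ if $\varphi=\theta_*$. When $\theta_+$ exceeds this starting value, define
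$$\Gamma=\sup\{K(u_\kappa):\kappa>1,\ \theta_\kappa\in\Theta\}.$$
Then $\Gamma>K_f$. Also $\Gamma\to\infty$ as $\theta_+\to\infty$, and $\Gamma=\infty$ on the half-line.

Informally, these chords matter for the following reason. Along a ray from the origin, $A_n$ and $B_n$ follow their exact counterparts until the samples are exhausted, and then continue as affine functions. This is the freezing phenomenon of the random energy model (Derrida, 1981). The simulated likelihood at a distant $\theta$ is therefore governed by an intermediate point of the chord. In (2), that point fits the data exactly as well as $\theta_*$, so identifiability gives no protection.

## 4 Asymptotic properties under fixed initialization

In this section $\varphi$ is fixed and
$$n^{-1}\log s_n\to\gamma_s<\infty,\qquad n^{-1}\log r_n\to\gamma_r<\infty.$$

### 4.1 Consistency and asymptotic efficiency

**Theorem 1** *Assume (H1), (H2) and*
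$$\gamma_s>K_p,\qquad\gamma_r>\gamma_s+K_g.\tag{4}$$
*Then $\tilde\theta_n\to\theta_*$ and $L_n(\hat\theta_n)-L_n(\tilde\theta_n)\to0$ in probability. Under (H3), MCML is efficient.*

The first inequality in (4) is the Chatterjee–Diaconis condition for the numerator at $\theta_*$. The corresponding condition for the denominator is $\gamma_r>K_f$. The second inequality asks for more: on the exponential scale,
$$\frac{r_n}{s_n}\gg\frac{g_n(\mathbf Y;\theta_*)}{g_n(\mathbf Y;\varphi)}.$$
Any increase in the number of conditional simulations must be matched by a proportional increase in the number of unconditional ones.

Like the condition of CDMR, (4) involves only $\varphi$ and $\theta_*$. The proof shows that its second inequality may be replaced by $\gamma_r>\max_\Theta K(x_\theta)$, which makes the denominator reliable on all of $\Theta$. A lower bound on a compact set must therefore restrict $\gamma_r$ in a way that depends on $\Theta$. This is the role of $\Gamma$ below.

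### 4.2 A matching lower bound

The mechanism of Section 3 gives a general criterion for failure.

**Proposition 1** *Assume (H1) and (H2). Let $\theta_1\in\Theta$, $\beta\in(0,1)$ and $u=\beta x_{\theta_1}$. Suppose that, for every $n$, $\mathbf Y$ has the same distribution under the canonical parameter $\eta(\varphi)+u$ as under $\theta_*$. If $\gamma_r<K(u)<\gamma_s+K_g$, then*
$$n^{-1}\hat L_n(\theta_1)\ge K_g+(\beta^{-1}-1)\{K(u)-\gamma_r\}-o_P(1).\tag{5}$$
*If also $\gamma_r>K_f$, then $P(\Omega_n(\epsilon))\to1$ for some $\epsilon>0$.*

**Theorem 2** *In model (1), let $\varphi<\theta_*$ and $\theta_+\le\infty$. If*
$$\gamma_s>K_p,\qquad0<\gamma_r<\min(\gamma_s+K_g,\ \Gamma),$$
*then $P(\Omega_n(\epsilon))\to1$ for some $\epsilon>0$.*

For finite $\theta_+$, Theorems 1 and 2 locate the boundary exactly in the region $\gamma_s>K_p$, $0<\gamma_r<\Gamma$. MCML is efficient above the line $\gamma_r=\gamma_s+K_g$ and inconsistent below it.

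Since $K_g>0$, the choice $r_n=s_n$ lies below this line, and every common exponent in $(K_p,\Gamma)$ fails. As $\Gamma$ can be made arbitrarily large without changing $\varphi$ or $\theta_*$, Theorem 4 of CDMR has no analogue for equal sample sizes, whatever finite value is substituted for $\delta(\varphi,\theta_*)$.

For a numerical instance, take $\theta_*=1$, $\varphi=1/2$ and $\Theta=[1/4,4]$. Then $K_p\approx0.060$, $K_g\approx0.065$ and $\Gamma\approx0.599$. The second moments of the normalized weights at $\theta_*$ grow with exponents $0.094$ in the numerator and $0.347$ in the denominator. With $r_n=s_n=\lceil e^{0.5n}\rceil$, both averages thus have exponentially small relative variance at $\theta_*$, yet MCML is inconsistent. Keeping only $\lceil e^{0.1n}\rceil$ conditional and $\lceil e^{0.2n}\rceil$ unconditional simulations makes it efficient.

## 5 Asymptotic behavior under consistent initialization

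### 5.1 The critical exponent

We now assume (H3) and simulate at a preliminary estimate $\varphi_n$, which may depend on the data. For $\theta\ne\theta_*$, let $\Delta_\theta=\eta(\theta)-\eta(\theta_*)$ and
$$\lambda(\theta)=\frac{\Delta_\theta^T\Sigma_p\Delta_\theta}{\Delta_\theta^T\Sigma_f\Delta_\theta},\qquad\lambda_\Theta=\sup_{\theta\in\Theta,\ \theta\ne\theta_*}\lambda(\theta)\le1.$$
Thus $\lambda(\theta)$ is the share of the variance of the complete log-likelihood ratio that $Y$ does not explain. Its upper limit as $\theta\to\theta_*$ is the largest fraction of missing information, which is the local rate of the EM algorithm (Dempster, Laird and Rubin, 1977). That limit is below one because $I_g$ is positive definite. It equals $\lambda_\Theta$ when $\eta$ is affine.

We exclude the case $\lambda_\Theta=0$, in which the weights do not depend on the latent variables.

**Theorem 3** *Assume (H3), $\lambda_\Theta>0$, $\varphi_n\to\theta_*$ in probability, and $\log r_n+\log s_n=o(n)$.*

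*(a) Suppose that $\sqrt n(\varphi_n-\theta_*)=O_P(1)$, $r_n\to\infty$, and $r_n\ge s_n^{\lambda}$ for some $\lambda>\lambda_\Theta$. Then $\tilde\theta_n$ is $\sqrt n$-consistent. If also $s_n\to\infty$, MCML is efficient.*

*(b) Suppose that $\sqrt n(\varphi_n-\theta_*)=O_P(1)$, $s_n\to\infty$, and $r_n\le s_n^{\lambda}$ for some $\lambda<\lambda_\Theta$. Then $P(\Omega_n(\epsilon))\to1$ for some $\epsilon>0$.*

*(c) Suppose that $n|\varphi_n-\theta_*|^2/(1+\log r_n)\to\infty$ in probability. Then $P(\Omega_n(\epsilon))\to1$ for some $\epsilon>0$.*

In cases (b) and (c), MCML destroys the consistency of its starting point. Theorem 7 of CDMR excludes this under their assumptions, however slowly $\varphi_n$ converges. By contrast, (c) shows that a starting error of exact order $n^{-\alpha}$, with $0<\alpha<1/2$, leads to inconsistency whenever $\log r_n=o(n^{1-2\alpha})$ and $s_n$ is subexponential.

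In the bivariate normal example of CDMR, with correlation $\rho$, the critical exponent is $\lambda_\Theta=\rho^2$. Since $\lambda_\Theta\le1$ always holds, the choice $s_n=\lfloor r_n^{a}\rfloor$ with any fixed $a\in(0,1)$ meets the balance condition of (a) in every model.

### 5.2 Initialization at the true parameter

In model (1), writing $t=\theta-\theta_*$, a direct computation gives
$$1-\lambda(\theta)=\frac{\theta_*^2(2-t\theta_*)^2}{(1+\theta_*^2)^2(2+t^2)}.\tag{6}$$
Hence $\lambda_\Theta=1$ as soon as $\Theta$ contains $\theta_*+2/\theta_*$. When $\varphi=\theta_*$, equal sample sizes then lie on the boundary of both Theorem 1 and Theorem 3. The next result settles this boundary case.

**Theorem 4** *In model (1), let $\varphi=\theta_*$, $\theta_*+2/\theta_*<\theta_+\le\infty$ and $r_n=s_n\to\infty$. If $\theta_+$ is finite, assume that $\limsup n^{-1}\log s_n<\Gamma$. Then there is $\epsilon>0$ such that*
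$$\liminf_{n\to\infty}P(\Omega_n(\epsilon))>0.$$

On the half-line there is no restriction on the growth of $s_n$, which may be superexponential. The failure occurs although every importance weight at $\theta_*$ equals one.

## 6 Conclusion

Once the normalizing constant is simulated, accuracy of the importance sampling averages near $\theta_*$ no longer guarantees consistency of MCML. For the models studied here, the unconditional sample must also dominate the conditional one. Under fixed initialization, the required ratio is at most the likelihood ratio being estimated, on the exponential scale, and the random effects model attains this bound. Under $\sqrt n$-consistent initialization with subexponential sample sizes, the threshold is the power $s_n^{\lambda_\Theta}$.

These lower bounds concern the global maximizer. When $\gamma_s>K_p$ and $\gamma_r>K_f$, Lemma 4 below shows that the approximation is accurate on a small neighborhood of $\theta_*$, so a suitably restricted search can still succeed. We have not treated fixed initialization with $\gamma_s\le K_p$ in general, nor Markov chain simulation.

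# Appendix

We write $X_n\le O_P(1)$ when $X_n$ is bounded above in probability, and use $o_P(1)$ in inequalities in the same way. "With high probability" means with probability tending to one. The positive constants $c_0$ and $C$ do not depend on $n$ and may change from line to line.

## A Proofs of Section 4

### A.1 Preliminary results

We first record the consequences of (H3). Let $\eta_*=\eta(\theta_*)$ and $\alpha(y;\eta)=\log E_{\theta_*}[e^{(\eta-\eta_*)\cdot T}|y]$. This function is convex in $\eta$, and is integrable in $y$ by Jensen's inequality and $\log x\le x$. Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991). The law of large numbers and identifiability therefore give (H2), while (H1) is immediate.

For $|\eta-\eta_*|\le\delta$, Jensen's inequality also gives
$$E_\eta[1+|T|^2\,|\,y]\le E_{\theta_*}[(1+|T|^2)e^{\delta|T|}|y]\;E_{\theta_*}[e^{\delta|T|}|y].$$
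For small $\delta$, the right side is integrable by the Cauchy–Schwarz inequality. It dominates the first two derivatives of $\alpha$. By the uniform law of large numbers,
$$\frac1n\sum_i\nabla^2\alpha(Y_i;\eta)\to\Sigma_p,\qquad-\frac1n\nabla^2L_n(\theta)\to I_g,\tag{7}$$
in probability, uniformly on shrinking neighborhoods of $\eta_*$ and $\theta_*$. Asymptotic normality of $\hat\theta_n$ follows by the usual Taylor expansion.

The next two bounds are the standard fractional moment and counting arguments for the random energy model. Let $U^1,\dots,U^N$ be vectors of $\mathbb R^m$ and $S(x)=\log N^{-1}\sum_je^{x\cdot U^j}$. Since $(\sum w_j)^\beta\le\sum w_j^\beta$ for positive $w_j$,
$$S(x)\le\beta^{-1}S(\beta x)+(\beta^{-1}-1)\log N,\qquad0<\beta\le1.\tag{8}$$

**Lemma 1** *Let the $U^j$ be i.i.d., with cumulant generating function $\psi$ finite at $u$. Suppose that their distribution tilted by $e^{u\cdot U-\psi(u)}$ gives probability at least $1/2$ to the ball of center $v$ and radius $R$. Put $\pi=\frac12\exp\{\psi(u)-u\cdot v-R|u|\}$. Then, with probability at least $1-4/(N\pi)$,*
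$$S(x)\ge\psi(u)+(x-u)\cdot v-R(|x|+|u|)-\log4\qquad\text{for all }x\in\mathbb R^m.$$

*Proof.* By a change of measure, the ball has untilted probability at least $\pi$. By Chebyshev's inequality, it contains at least $N\pi/2$ of the $U^j$ with the stated probability. Each of these contributes at least $e^{x\cdot v-R|x|}$ to the sum. □

The following lemma is a locally uniform version of Theorem 1.1 of Chatterjee and Diaconis (2018), whose truncation argument we use.

**Lemma 2** *Let the $U^j$ be i.i.d. with distribution $Q$, and let $P$ have density $\varrho$ with respect to $Q$. Let $\delta,t>0$ and suppose that $M=E_Pe^{4\delta|U|_1}$ is finite. Then*
$$E\sup_{|h|_\infty\le\delta}\left|\frac{N^{-1}\sum_j\varrho(U^j)e^{h\cdot U^j}}{E_Pe^{h\cdot U}}-1\right|\le2^mM^{3/4}\left\{(t/N)^{1/2}+2P(\varrho>t)^{1/2}\right\}.$$

*Proof.* Let $D$ be the term in braces and let $\phi\in L^2(P)$. Bound the variance on $\{\varrho\le t\}$, and use the Cauchy–Schwarz inequality on $\{\varrho>t\}$. This gives
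$$E\Big|N^{-1}\sum_j\varrho(U^j)\phi(U^j)-E_P\phi\Big|\le D\|\phi\|_{L^2(P)}.$$
Expand $e^{h\cdot U}=\sum_\nu h^\nu U^\nu/\nu!$ over multi-indices and apply this bound to each monomial. Since $(2\delta)^{|\nu|}|U^\nu|/\nu!\le e^{2\delta|U|_1}$, the expected supremum of the absolute error is at most
$$D\sum_\nu2^{-|\nu|}M^{1/2}=2^mDM^{1/2}.$$
Finally, $E_Pe^{h\cdot U}\ge e^{-\delta E_P|U|_1}\ge M^{-1/4}$ by Jensen's inequality. □

### A.2 Behavior of the two averages

Assume (H1) and (H2). For $u\in\mathcal X$, let $P_{n,u}$ be the complete data distribution with canonical parameter $\eta(\varphi)+u$. For each $\epsilon>0$ there is $c_0>0$ such that, for large $n$,
$$P_{n,u}\big(|T_n/n-\nabla b(u)|>\epsilon\big)\le e^{-c_0n}.\tag{9}$$
Indeed, for a signed coordinate vector $e$ and a deviation $\epsilon'>0$, Chernoff's bound has limiting exponent $b(u+te)-b(u)-t\,e\cdot\nabla b(u)-t\epsilon'$. This is negative for small $t>0$.

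**Lemma 3** *Fix $u,x\in\mathcal X$.*

*(i) We have $A_n(u)\le a_n(u)+O_P(1)$, $\ B_n(u)/n\le b(u)+o_P(1)$, and $A_n(u)/n\le K_g+b(u)+o_P(1)$.*

*(ii) If $K(u)<\gamma_r$, then $B_n(x)/n\ge b(u)+(x-u)\cdot\nabla b(u)-o_P(1)$.*

*(iii) For some constant $C$, with high probability, $|\hat L_n(\theta)-\hat L_n(\theta')|\le Cn|x_\theta-x_{\theta'}|$ for all $\theta,\theta'\in\Theta$.*

*Proof.* (i) The exponentials of $A_n(u)-a_n(u)$ and $B_n(u)-b_n(u)$ have mean one. So does the exponential of $a_n(u)-b_n(u)-L_n(\theta_*)$, which is the likelihood ratio of $\mathbf Y$ under $P_{n,u}$ to its true distribution. Apply Markov's inequality to all three.

(ii) By (9), Lemma 1 applies with $v=n\nabla b(u)$ and $R=\epsilon n$. Here $n^{-1}\log\pi\to-K(u)-\epsilon|u|$, so $r_n\pi\to\infty$ for small $\epsilon$. Let $\epsilon$ decrease to zero.

(iii) Choose a polytope in $\mathcal X$ whose interior contains the compact set $\{x_\theta:\theta\in\Theta\}$, and hence the origin. By (i) at the vertices, the convex functions $A_n/n$ and $B_n/n$ are bounded above on the polytope by a constant, with high probability. They vanish at the origin, so they are also bounded below. Uniformly bounded convex functions are uniformly Lipschitz on compact subsets of the interior. □

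The next lemma does not require $n^{-1}\log s_n$ or $n^{-1}\log r_n$ to converge.

**Lemma 4** *If $\liminf n^{-1}\log r_n>K_f$, then $B_n-b_n\to0$ in probability, uniformly on a fixed neighborhood of $x_*$. If $\liminf n^{-1}\log s_n>K_p$, the same holds for $A_n-a_n$.*

*Proof.* Apply Lemma 2 with $Q$ and $P$ the distributions of $T_n$ under $\varphi$ and $\theta_*$. Then $\log\varrho=x_*\cdot T_n-b_n(x_*)$, and the quotient in the lemma is $\exp\{(B_n-b_n)(x_*+h)\}$.

Take $t=e^{n(K_f+\epsilon)}$ with $\epsilon$ small. By the hypothesis and (9), both $t/r_n$ and $P(\varrho>t)$ decay exponentially. By (H1), summing over sign vectors, $E_Pe^{\delta_0|T_n|_1}\le e^{Cn}$ for some $\delta_0>0$. Hence $M\le e^{4C\delta n/\delta_0}$ when $4\delta\le\delta_0$. The bound of Lemma 2 therefore tends to zero for small fixed $\delta$.

For the numerator, use the conditional distributions given $\mathbf Y$. Now
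$$\log\varrho=x_*\cdot T_n-b_n(x_*)-L_n(\theta_*).$$
Take $\log t=n(K_f+\epsilon)-L_n(\theta_*)=n(K_p+\epsilon)+o_P(n)$. The conditional versions of $P(\varrho>t)$ and $M$ have as expectations the quantities just bounded. By Markov's inequality, they are at most $n$ times those bounds with high probability. The conclusion follows as before. □

### A.3 Consistency and efficiency

For a given $x\in\mathcal X$, write $q(t)=b(tx)$ and $\tau(t)=q(t)+(1-t)q'(t)$. Since $K(tx)=tq'(t)-q(t)$,
$$\tau(t)=t^{-1}q(t)+(t^{-1}-1)K(tx),\qquad0<t\le1.\tag{10}$$
In this notation, Lemma 3(ii) gives
$$B_n(x)/n\ge\tau(t)-o_P(1)\qquad\text{whenever }K(tx)<\gamma_r.\tag{11}$$

*Proof.* (Theorem 1) We first show that for each $\theta\ne\theta_*$ there is $c_\theta>0$ such that
$$\hat L_n(\theta)/n\le K_g-c_\theta+o_P(1).\tag{12}$$
Put $x=x_\theta$. If $K(x)<\gamma_r$, then Lemma 3(i) and (11) with $t=1$ give $\hat L_n(\theta)/n\le L(\theta)+o_P(1)$. Thus (12) follows from (H2).

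Suppose instead that $K(x)\ge\gamma_r$. By (4), $0\le K_f<\gamma_s+K_g<\gamma_r$. By continuity, there are $0<\beta<\beta'<1$ with
$$K(\beta x)=\gamma_s+K_g<K(\beta'x)<\gamma_r.$$
Combining (8), Lemma 3(i) and (10),
$$A_n(x)/n\le\beta^{-1}\{K_g+q(\beta)\}+(\beta^{-1}-1)\gamma_s+o_P(1)=K_g+\tau(\beta)+o_P(1).$$
On the other hand, $B_n(x)/n\ge\tau(\beta')-o_P(1)$ by (11). Convexity of $q$ yields
$$\tau(\beta')-\tau(\beta)\ge(1-\beta')\{q'(\beta')-q'(\beta)\}.$$
The right side is positive, since otherwise $q$ would be affine on $[\beta,\beta']$ and $K(\beta x)$ would equal $K(\beta'x)$. This proves (12).

By Lemma 3(iii) and compactness, for each $\epsilon>0$ there is $c_0>0$ such that, with high probability,
$$\sup_{|\theta-\theta_*|\ge\epsilon}\hat L_n(\theta)/n\le K_g-c_0.$$
By Lemma 4, $\hat L_n-L_n\to0$ uniformly on a neighborhood of $\theta_*$. In particular $\hat L_n(\theta_*)/n\to K_g$, so $\tilde\theta_n\to\theta_*$. By (H2), $\hat\theta_n\to\theta_*$ as well. Both estimates thus lie in that neighborhood with high probability, which gives $L_n(\hat\theta_n)-L_n(\tilde\theta_n)\to0$.

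Under (H3), a Taylor expansion at $\hat\theta_n$ and (7) bound this difference below by $c_0n|\tilde\theta_n-\hat\theta_n|^2$ with high probability. This last step is the one used by CDMR, and it gives efficiency. □

### A.4 Lower bounds

*Proof.* (Proposition 1) Put $x=x_{\theta_1}$. Equality of the two marginal distributions has two consequences. First,
$$a_n(u)=b_n(u)+L_n(\theta_*)=n\{b(u)+K_g\}+o_P(n).$$
Second, draw $\mathbf Z$ from $p_n(\cdot|\mathbf Y;\varphi)$ tilted by $e^{u\cdot T_n}$. The pair $(\mathbf Y,\mathbf Z)$ then has distribution $P_{n,u}$. By (9) and Markov's inequality, the tilted conditional probability of $\{|T_n-n\nabla b(u)|\le\epsilon n\}$ tends to one in probability.

Apply Lemma 1 conditionally on $\mathbf Y$. Here $n^{-1}\log\pi\to K_g-K(u)-\epsilon|u|$, so $s_n\pi\to\infty$ for small $\epsilon$. Letting $\epsilon$ decrease to zero,
$$A_n(x)/n\ge K_g+\tau(\beta)-o_P(1).$$
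By (8), Lemma 3(i) and (10),
$$B_n(x)/n\le\beta^{-1}q(\beta)+(\beta^{-1}-1)\gamma_r+o_P(1)=\tau(\beta)-(\beta^{-1}-1)\{K(u)-\gamma_r\}+o_P(1).$$
Subtracting gives (5).

If $\gamma_r>K_f$, then Lemma 3(i) and (ii) give $\hat L_n(\theta_*)/n\le K_g+o_P(1)$. By (5) and Lemma 3(iii), with high probability $\hat L_n(\theta_1)$ exceeds the supremum of $\hat L_n$ on a small fixed neighborhood of $\theta_*$. □

*Proof.* (Theorem 2) It suffices to treat finite $\theta_+$, because enlarging $\Theta$ preserves $\Omega_n(\epsilon)$ for small $\epsilon$. By Lemma 3(iii), it is enough to find a fixed $\theta$ with $\hat L_n(\theta)-\hat L_n(\theta_*)\ge c_0n$ with high probability.

Both $\gamma_r$ and $K_f$ are smaller than $\min(\gamma_s+K_g,\Gamma)$. By Section 3, there is therefore $\kappa>1$ with $\theta_\kappa\in\Theta$ and $\gamma_r<K(u_\kappa)<\gamma_s+K_g$. If $\gamma_r>K_f$, Proposition 1 completes the proof.

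Suppose that $0<\gamma_r\le K_f$. The map $t\mapsto K(tx_*)$ is strictly increasing, so $K(\beta x_*)=\gamma_r$ for a unique $\beta\in(0,1]$. Letting $t\uparrow\beta$ in (11) and using (10),
$$B_n(x_*)/n\ge\beta^{-1}b(\beta x_*)+(\beta^{-1}-1)\gamma_r-o_P(1).\tag{13}$$
If $\gamma_r=K_f$, then $\beta=1$. Hence $\hat L_n(\theta_*)/n\le K_g+o_P(1)$, and (5) at $\theta_\kappa$ again suffices.

If $\gamma_r<K_f$, then $\beta<1$. In this model,
$$b(tx_\theta)=-\tfrac12\log\{1+t(1-t)(\theta-\varphi)^2\}.$$
In particular $b(x_\theta)=0$, so Lemma 4 gives $A_n(x_\theta)/n\to L(\theta)$ for $\theta$ near $\theta_*$. Bound $B_n(x_\theta)$ above by (8) and Lemma 3(i), and use (13):
$$\frac{\hat L_n(\theta)-\hat L_n(\theta_*)}n\ge L(\theta)-L(\theta_*)+\frac{b(\beta x_*)-b(\beta x_\theta)}\beta-o_P(1).$$
The nonrandom part vanishes at $\theta_*$. Its derivative there is positive, because $L'(\theta_*)=0$ and $\theta_*>\varphi$. Any $\theta$ slightly larger than $\theta_*$ therefore has the required property. □

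## B Proofs of Section 5

### B.1 A uniform approximation

Write $|w|_\Sigma=(w^T\Sigma w)^{1/2}$, abbreviated to $|w|_p$ and $|w|_f$ for $\Sigma_p$ and $\Sigma_f$. For $t,\ell\ge0$, define
$$F(t,\ell)=\int_0^t\min(v,\ell)\,dv,\qquad G(w,\ell)=|w|\min(|w|,\ell).$$
Thus $F(t,\ell)$ equals $t^2/2$ for $t\le\ell$, and $t\ell-\ell^2/2$ for $t\ge\ell$.

**Lemma 5** *For each $n$, let $U^1,\dots,U^N$, with $N=N_n$, be conditionally i.i.d. and centered, with conditional cumulant generating function $\psi_n$. Put $\ell=\sqrt{2\log N}$ and $S_n(w)=\log N^{-1}\sum_je^{w\cdot U^j}$. Suppose that, for a fixed nonnegative definite matrix $\Sigma$ and every $C$,*
$$\sup_{|w|\le C(1+\ell)}\|\nabla^2\psi_n(w)-\Sigma\|\to0\quad\text{in probability}.$$
*Then, for every $\epsilon>0$, uniformly in $w\in\mathbb R^m$,*
$$|S_n(w)-F(|w|_\Sigma,\ell)|\le\epsilon\,G(w,\ell)+O_P(1)(1+|w|).$$

*Proof.* Fix $\epsilon\in(0,1)$. It suffices to prove the bound with $C_\Sigma\epsilon$ in place of $\epsilon$, where $C_\Sigma$ depends only on $\Sigma$. Other constants may depend on $\epsilon$. Put $\|w\|^2=|w|_\Sigma^2+\epsilon^2|w|^2$. We work on the event, of high probability, that $\nabla^2\psi_n\le\Sigma+\epsilon^2I$ on a ball of radius $C(1+\ell)$, with $C$ large.

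*Upper bound.* The sum
$$\sum_v(1+|v|)^{-m-1}e^{S_n(v)-\psi_n(v)},$$
taken over the points $v\in\mathbb Z^m$ of this ball, has bounded expectation. Hence $S_n(v)\le\|v\|^2/2+O_P(1)(1+|v|)$ at all these points simultaneously. A convex function on a unit cube is largest at a vertex, so the same bound holds at every $u\in\mathbb R^m$ with $\|u\|\le\ell+1$.

For general $w$, apply (8) with $\beta=\min\{1,(\ell+1)/\|w\|\}$. Since $\log N\le(\ell+1)^2/2$ and $\beta^{-1}\le1+\|w\|$,
$$S_n(w)\le F(\|w\|,\ell+1)+O_P(1)(1+|w|).$$
Now $F(t,\ell+1)\le F(t,\ell)+t$. Also $\|w\|-|w|_\Sigma\le\epsilon|w|$, so that
$$F(\|w\|,\ell)\le F(|w|_\Sigma,\ell)+C_\Sigma\epsilon\,G(w,\ell).$$
This gives the upper bound.

*Lower bound.* By passing to subsequences, we may assume that $N$ is bounded or tends to infinity. If $N$ is bounded, then $F(|w|_\Sigma,\ell)\le C|w|$, while $S_n(w)\ge-O_P(1)|w|$ by Jensen's inequality.

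Let $N\to\infty$. For each $v\in\mathbb Z^m$ with $\|v\|\le(1-\epsilon/2)\ell$, apply Lemma 1 with tilt $v$, center $\nabla\psi_n(v)$ and $R^2=2\,\mathrm{tr}(\Sigma+\epsilon^2I)$. Its hypothesis holds by Chebyshev's inequality. Moreover,
$$v\cdot\nabla\psi_n(v)-\psi_n(v)=\int_0^1t\,v^T\nabla^2\psi_n(tv)v\,dt\le(1-\epsilon/2)^2\log N,$$
and $R|v|=O(\ell)$. Thus $N\pi\ge N^{c_0}$ for large $n$. There are $O(\ell^m)$ such points, so with high probability the conclusion of Lemma 1 holds for all of them.

Given $w$, put $\beta=\min\{1,(1-\epsilon)\ell/\|w\|\}$, and let $v$ be a lattice point nearest to $\beta w$. For large $n$, it is among the points just considered. Expanding $\psi_n$ at the origin,
$$\begin{aligned}S_n(w)&\ge\psi_n(v)+(w-v)\cdot\nabla\psi_n(v)-C(1+|w|)\\&\ge(\beta-\beta^2/2)|w|_\Sigma^2-o_P(1)\beta|w|^2-C(1+|w|).\end{aligned}$$
We have $\beta|w|^2\le G(w,\ell)/\epsilon$ and $(\beta-\beta^2/2)\|w\|^2=F(\|w\|,(1-\epsilon)\ell)$. Therefore
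$$(\beta-\beta^2/2)|w|_\Sigma^2\ge(1-\epsilon)F(|w|_\Sigma,\ell)-\epsilon\,G(w,\ell).$$
Since $F(|w|_\Sigma,\ell)\le C_\Sigma G(w,\ell)$, the lower bound follows. □

### B.2 The critical exponent

*Proof.* (Theorem 3) Put
$$\ell_s=\sqrt{2\log s_n},\qquad\ell_r=\sqrt{2\log r_n},\qquad\xi_n=\sqrt n\{\eta_*-\eta(\varphi_n)\}.$$
Center each simulated value of $T_n$ at its conditional mean given $(\mathbf Y,\varphi_n)$, and divide it by $\sqrt n$. Let $\bar A_n$ and $\bar B_n$ be the functions $S_n$ formed from the two resulting samples. Then
$$\hat L_n(\theta)=w_\theta\cdot D_n+\bar A_n(w_\theta)-\bar B_n(w_\theta),\qquad w_\theta=\sqrt n\,\Delta_\theta+\xi_n,\tag{14}$$
where, by the central limit theorem and (7),
$$D_n=n^{-1/2}\sum_i\{\nabla\alpha(Y_i;\eta(\varphi_n))-\nabla c(\eta(\varphi_n))\}=O_P(1)+\{\Sigma_g+o_P(1)\}\xi_n.$$
Because $\ell_s+\ell_r=o(\sqrt n)$, Lemma 5 applies to $\bar A_n$ with $\Sigma_p$, by (7), and to $\bar B_n$ with $\Sigma_f$. Also $|\Delta_\theta|\ge c_0|\theta-\theta_*|$ on $\Theta$, by identifiability, compactness and the full rank of $J$.

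(a) Here $\xi_n$ and $D_n$ are $O_P(1)$, and $\ell_s\le\ell_r/\sqrt\lambda$. Put $w=\sqrt n\,\Delta_\theta$. Replacing $w_\theta$ by $w$ in $F$ or $G$ costs $O_P(1)(1+|w|)$. Thus, for every $\epsilon>0$, uniformly on $\Theta$,
$$\hat L_n(\theta)\le F(|w|_p,\ell_s)-F(|w|_f,\ell_r)+\epsilon\,G(w,\ell_r)+O_P(1)(1+|w|).\tag{15}$$

We claim that $F(|w|_p,\ell_s)\le\zeta F(|w|_f,\ell_r)$ for a constant $\zeta<1$, all $\theta$ and all large $n$. A change of variable gives
$$F(|w|_p,\ell_s)=\int_0^{|w|_f}\min\{\lambda(\theta)v,\ \lambda(\theta)^{1/2}\ell_s\}\,dv,\qquad\lambda(\theta)^{1/2}\ell_s\le(\lambda_\Theta/\lambda)^{1/2}\ell_r.$$
On a neighborhood of $\theta_*$, the ratio $\lambda(\theta)$ stays bounded away from one, and the claim follows by comparing integrands. Outside this neighborhood, $|w|_f\ge c_0\sqrt n$, so $F(|w|_f,\ell_r)=\{1-o(1)\}|w|_f\ell_r$. The integral is at most $(\lambda_\Theta/\lambda)^{1/2}|w|_f\ell_r$, which proves the claim there too.

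Since $\Sigma_f$ is positive definite, $F(|w|_f,\ell_r)\ge c_0G(w,\ell_r)$. Taking $\epsilon$ small in (15),
$$\hat L_n(\theta)\le-c_0|w|\min(|w|,\ell_r)+O_P(1)(1+|w|).$$
But $\hat L_n(\tilde\theta_n)\ge\hat L_n(\varphi_n)=0$, and $\ell_r\to\infty$. Hence $\sqrt n\,\Delta_{\tilde\theta_n}=O_P(1)$, which is $\sqrt n$-consistency.

Suppose also that $s_n\to\infty$. For fixed $w$, the averages $e^{\bar A_n(w)}$ and $e^{\bar B_n(w)}$ have conditional variances $O_P(1/s_n)$ and $O_P(1/r_n)$. So $\bar A_n(w)$ and its exact counterpart both tend to $|w|_p^2/2$, while $\bar B_n(w)$ and its counterpart tend to $|w|_f^2/2$. By convexity, these limits are uniform on compact sets. Hence, for every $C$,
$$\sup_{|\theta-\theta_*|\le C/\sqrt n}|\hat L_n(\theta)-L_n(\theta)|\to0\quad\text{in probability}.\tag{16}$$
Both estimates are $\sqrt n$-consistent, so $L_n(\hat\theta_n)-L_n(\tilde\theta_n)\to0$. Efficiency follows as in Theorem 1.

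(b) and (c). In both cases $\Lambda_n=1+\ell_s+\ell_r+|\xi_n|$ tends to infinity in probability. We have $|F(t,\ell)-t\ell|\le\ell^2/2$ and $w_\theta/\sqrt n=\Delta_\theta+o_P(1)$. By (14) and Lemma 5, uniformly on $\Theta$,
$$n^{-1/2}\hat L_n(\theta)=H_n(\theta)+o_P(\Lambda_n),\qquad H_n(\theta)=\Delta_\theta^T\Sigma_g\xi_n+\ell_s|\Delta_\theta|_p-\ell_r|\Delta_\theta|_f.$$
Since $|H_n(\theta)|\le C|\Delta_\theta|\Lambda_n$, it suffices to show that $\max_\Theta H_n\ge c_0\Lambda_n$ with high probability.

In case (b), choose $\theta_1$ with $\lambda(\theta_1)>\lambda$. As $\ell_r\le\sqrt\lambda\,\ell_s$, we get $H_n(\theta_1)\ge c_0\ell_s-O_P(1)$. This is enough, since $\ell_s\to\infty$ and $\Lambda_n\le3\ell_s$ with high probability.

In case (c), let $e_n$ be the unit vector in the direction of $\theta_*-\varphi_n$. For $\theta=\theta_*+te_n$, with $t>0$ small and fixed,
$$\Delta_\theta^T\Sigma_g\xi_n=\sqrt n\,|\theta_*-\varphi_n|\,\{t\,e_n^TI_ge_n+O(t^2)+o_P(1)\}.$$
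Thus $\max H_n\ge c_0|\xi_n|-C\ell_r$ with high probability. Any fixed $\theta_1$ with $\lambda(\theta_1)>0$ gives in addition $\max H_n\ge c_0\ell_s-C|\xi_n|-C\ell_r$. Average these two bounds, with a small weight on the second, to obtain
$$\max H_n\ge c_0(|\xi_n|+\ell_s)-C\ell_r.$$
This is enough, because $|\xi_n|/(1+\ell_r)\to\infty$ in probability. □

### B.3 Initialization at the true parameter

We use the Berry–Esseen theorem in the following form (Feller, 1971, Section XVI.5). Consider independent centered variables with total variance $v$, whose third absolute moments sum to $m_3$. The distribution function of their sum differs from that of $N(0,v)$ by at most $6m_3/v^{3/2}$.

*Proof.* (Theorem 4) Put $X_i=\theta_*Y_i/\sqrt{1+\theta_*^2}$ and $\chi_n=\sum_iX_i^2/(n\theta_*^2)$. Define
$$\mathcal E_n=\Big\{\sqrt n\,|\chi_n-1|\le1,\quad n^{-1}\sum_i|X_i|^3\le E|X_1|^3+1\Big\}.$$
The probability of $\mathcal E_n$ has a positive limit. On $\mathcal E_n$, for large $n$,
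$$\sup_\Theta L_n\le\tfrac n2(\chi_n-1-\log\chi_n)\le\tfrac12.$$

*Step 1: the simulated likelihood near $\theta_*$.* We claim that, for every sequence $\epsilon_n\to0$,
$$\sup_{|\theta-\theta_*|\le\epsilon_n}\hat L_n(\theta)\le\sup_\Theta L_n+o_P(1).\tag{17}$$
By passing to subsequences, we may assume that $n^{-1}\log s_n$ either stays bounded away from zero or tends to zero. In the first case, (17) follows from Lemma 4, since $K_p=K_f=0$.

In the second case, take a small closed interval $\Theta'$ around $\theta_*$. By (6), $0<\lambda_{\Theta'}<1$, so Theorem 3(a) applies on $\Theta'$ with $\lambda=1$. The maximizer of $\hat L_n$ on $\Theta'$ is then $\sqrt n$-consistent, and (17) follows from (16).

*Step 2: choice of a competing parameter.* For $\kappa>1$, put
$$\omega=1-1/\kappa,\qquad\sigma=\omega\sqrt n,\qquad\mu=nK(u_\kappa).$$
The product $\sigma e^\mu$ increases continuously from $0$ to $\infty$ with $\kappa$. Choose $\kappa=\kappa_n$ so that
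$$\sigma e^\mu=s_n.$$
Then $\sigma\to\infty$. Otherwise, along a subsequence, $\sigma$ would be bounded, (3) would give $\mu=O(n\omega^2)=O(1)$, and $s_n$ would be bounded. Consequently $K(u_\kappa)\le n^{-1}\log s_n$ for large $n$, so that $\theta_\kappa\in\Theta$. By (2), $\beta=\beta_\kappa$ satisfies
$$\beta^{-1}=1+\frac{\kappa+1}{(\kappa-1)\theta_*^2}\ge1+\theta_*^{-2}.\tag{18}$$

Let $P^\kappa$ be the distribution of $n$ independent pairs with density $f^\kappa$. Its log-likelihood ratio with respect to $\theta_*$ is $V=u_\kappa\cdot T_n-b_n(u_\kappa)$. The two distributions give $\mathbf Y$ the same marginal, so $V$ is also the conditional log-likelihood ratio given $\mathbf Y$. Write $V^k$ and $\tilde V^j$ for its values on the two samples. Since $r_n=s_n$,
$$\hat L_n(\theta_\kappa)=\log\sum_ke^{V^k/\beta}-\log\sum_je^{\tilde V^j/\beta}.\tag{19}$$

*Step 3: the distribution of $V$.* Under $P^\kappa$, the variables $W_i=\kappa\sqrt{1+\theta_*^2}\,Z_i-X_i$ are i.i.d. standard normal and independent of $\mathbf Y$. Taking the ratio of the two conditional normal densities gives
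$$V=n\log\kappa+\omega\sum_i\Big\{\frac\omega2X_i^2-(1-\omega)X_iW_i-\Big(1-\frac\omega2\Big)W_i^2\Big\}.$$
Uniformly in $\omega\in(0,1)$, each term in braces has variance at least $1/2$ and a bounded third absolute moment. The Berry–Esseen error is therefore at most $C/\sqrt n\le C/\sigma$. Hence
$$\sup_{a\in\mathbb R}P^\kappa(a\le V<a+1)\le C/\sigma.\tag{20}$$

Now condition on $\mathbf Y$ in $\mathcal E_n$. The mean of $V$ is $\mu+\omega^2\theta_*^2n(\chi_n-1)/2$, which is within $C\sigma$ of $\mu$. Its variance lies between $\sigma^2/2$ and $C\sigma^2$. The centered third absolute moments of its summands add up to at most $C\omega^3n$.

The approximating normal density is thus at least $c_0/\sigma$ on $[\mu-\sigma,\mu+\sigma]$, and the Berry–Esseen error is again at most $C/\sigma$. Since $\sigma\to\infty$, there is a constant $M$ such that, for every fixed $a$ and all large $n$,
$$P^\kappa(a\le V-\mu\le a+M\mid\mathbf Y)\ge1/\sigma\qquad\text{on }\mathcal E_n.\tag{21}$$

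*Step 4: comparison of the two sums.* By (20) and a change of measure,
$$P(a\le\tilde V^j-\mu<a+1)\le Ce^{-a}/s_n\qquad\text{for all }a.$$
For $t>0$, it follows that
$$E\sum_j\min\{1,e^{(\tilde V^j-\mu-t)/\beta}\}\le Ce^{-t}\sum_{i\in\mathbb Z}e^{-i}\min\{1,e^{(i+1)/\beta}\}\le Ce^{-t},$$
where (18) bounds the series uniformly in $n$. Fix $t$ so that the right side is at most $1/2$. With probability at least $1/2$, the sum of the minima is then less than one, and so
$$\sum_je^{\tilde V^j/\beta}<e^{(\mu+t)/\beta}.\tag{22}$$
This event is independent of $\mathbf Y$ and of the conditional sample.

By (21) and a conditional change of measure, on $\mathcal E_n$,
$$P(V^k\ge\mu+t+1\mid\mathbf Y)\ge e^{-t-1-M}/s_n.$$
So, with conditional probability at least $1-\exp(-e^{-t-1-M})$, some $V^k$ is at least $\mu+t+1$. When this happens and (22) holds, (19) gives $\hat L_n(\theta_\kappa)\ge1/\beta>1$. Therefore
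$$p_0=\liminf_nP\big(\mathcal E_n\cap\{\hat L_n(\theta_\kappa)>1\}\big)>0.$$

Together with (17) and the bound $\sup L_n\le1/2$ on $\mathcal E_n$, this shows that $\liminf P(\Omega_n(\epsilon_n))\ge p_0$ for every sequence $\epsilon_n\to0$. If the theorem were false, we could choose $n_1<n_2<\cdots$ with $P(\Omega_{n_j}(1/j))<p_0/2$, a contradiction. □
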